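# The Square-Root Barrier: Computational Limits of Tensor Data Recovery from Multiple Aggregated Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods recover fine-scale data from several coarse views by assuming low rank. For an $n\times n\times n$ tensor, existing guarantees show that the solution is unique up to rank of order $n^2$. They do not show that it can be found. We determine, for random factors and up to subpolynomial terms, the rank at which polynomial-time disaggregation stops being possible. The threshold is the known identifiability bound with one additional term: the square root of the number of published aggregates. Below the threshold, an explicit formula recovers the data without decomposing them. Above the square-root term, assuming the hardness of tensor PCA, no efficient estimator recovers any fixed fraction of what aggregation removed. This lower bound is a reduction, and it applies to any collection of linear views. When the component weights decay geometrically, it holds even with exponentially small noise. As a by-product, decomposing nearly noiseless tensors with such weights is hard at rank $n^{3/2+\epsilon}$.

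## 1 Introduction

Agencies rarely publish the finest version of their data. A retailer may report monthly sales for each store, while a supplier records weekly sales for each region. *Disaggregation* is the task of reconstructing the weekly sales of each store from such reports.

Almutairi, Kanatsoulis, and Sidiropoulos [1] showed that this task can be well posed. They model the $I\times J\times K$ data by a rank-$R$ canonical polyadic decomposition (CPD) and observe views of sizes $I\times J\times K_w$ and $I_u\times J_v\times K$. For generic factors, a global minimizer of their PREMA criterion recovers the data if

$$R\le \tfrac1{16}\min\{IJ,\ IK_w,\ JK_w,\ 16I_uJ_v\}.\tag{1}$$

The criterion is nonconvex, so (1) does not say what an analyst can compute. Evidence that the CPD is hard does not settle this either, because disaggregation asks only for entries. A regression, a convex program, or a neural network might predict them without finding any factor. The same distinction matters for anonymity, a concern raised in [1]: a release may determine the data and still conceal them from every feasible attack.

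We therefore ask: *when the views determine the data, can any efficient method recover them?*

**Informal Problem 1 (Efficient Disaggregation).**

- **Given:** aggregated views of a low-rank tensor with random factors.
- **Determine:** the largest rank at which some polynomial-time method recovers the tensor.

Our answer is

$$R^\star=\min\Big\{I_uJ_v,\ IK_w,\ JK_w,\ \sqrt{IJK_w}\Big\}.\tag{2}$$

The first three terms agree with (1) up to constants. The fourth is computational. For cubic data aggregated in groups of bounded size, it lowers the limit from $n^2$ to $n^{3/2}$.

The lower bound starts from tensor PCA, in which one rank-one tensor is buried in Gaussian noise. Our data may contain almost no noise, so there seems to be nowhere to embed such an instance. We show that weak components, once hidden, can be exchanged for additional noise without any efficient test noticing. That noise hides stronger components, and the exchange can be repeated.

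The contributions are:

- **Algorithm:** an explicit estimator, LADDER, has vanishing error below $R^\star$.
- **Hardness:** above the square-root term, a nontrivial efficient estimator would solve tensor PCA below its conjectured threshold.
- **Generality:** the reduction allows any number of views, overlaps, and missing entries. With decaying weights it allows exponentially small noise.
- **Gap:** for cubic data with bounded groups, recovery with unlimited computation remains possible up to rank $n^{2-\epsilon}$.

Section 2 gives background and related work. Section 3 states the results and sketches the arguments, and Section 4 concludes. Full proofs are in Appendices A–E.

## 2 Background & Related Work

**Table 1: Symbols and definitions**

| Symbol | Definition |
|---|---|
| $x=a\circ b\circ c$ | Outer product of independent standard Gaussian vectors |
| $G$ | Array of independent standard Gaussian entries |
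| $x',G'$ | Independent copies, unless stated otherwise |
| $Y_\Omega$ | Restriction of $Y$ to the index set $\Omega$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lesssim,\ \asymp$ | Comparison up to constants independent of $n$ |

### 2.1 Gaussian Tools

We use three published facts.

**Hypercontractivity [20].** A degree-$d$ polynomial $f$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for $q\ge2$.

**Hermite expansion [20].** The orthonormal Hermite polynomials satisfy $\mathbb E H_\alpha(v+G)=v^\alpha/\sqrt{\alpha!}$. For a diagonal matrix $\Theta$ with entries $\theta_i\in[0,1]$, the operator

$$\mathsf Tf(y)=\mathbb E f\big(\Theta y+(1-\Theta^2)^{1/2}G'\big)\tag{3}$$

multiplies $H_\alpha$ by $\prod_i\theta_i^{\alpha_i}$.

**Anticoncentration [19].** A nonzero, nonnegative polynomial $f$ of degree at most $d$ satisfies $\Pr[f(G)\le\eta\,\mathbb Ef(G)]\le O(d\,\eta^{1/d})$.

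The tensor $x$ has identity covariance and the same law as $-x$. For an orthogonal projector $P$ of rank at most $N$, hypercontractivity gives

$$\mathbb E|\langle Px,Px'\rangle|^d\le d^{3d}N^{d/2}.\tag{4}$$

### 2.2 Disaggregation Problem

The views of a tensor $Y$ are $Y^t=Y\times_3W$ and $Y^c=Y\times_1U\times_2V$. The known matrices $U,V,W$ have full row rank, with $I_u,J_v,K_w$ rows. We assume $I_u\le I/2$ and $K_w\le K/2$. We also assume either $J_v=J$ or $J_v\le J/2$, corresponding to Scenarios A and B of [1].

We take the temporal view to be the larger one: $I_uJ_vK\le IJK_w$. In Scenario A this loses nothing, since modes 1 and 3 can be exchanged. In Scenario B it is a restriction, met by all the double-aggregation experiments in [1].

Our model is invariant under rotations of each mode. We may therefore rotate the row spaces of $U,V,W$ onto the first coordinates. Observing the views is then equivalent to observing $Y$ on

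$$\Omega_0=\big([I]\times[J]\times[K_w]\big)\cup\big([I_u]\times[J_v]\times[K]\big).$$

### 2.3 Related Work

**Disaggregation and fusion.** Bound (1) builds on work in hyperspectral imaging [2]. Related recovery guarantees use Tucker models [3] and block-term models [4]. These works give no lower bounds for efficient recovery.

**Overcomplete decomposition.** For $n\times n\times n$ tensors, polynomial-time algorithms reach rank $(2-\epsilon)n$ with generic factors [5], and nearly $n^{3/2}$ with random factors [6], [8]. Subexponential algorithms beyond $n^{3/2}$ are studied in [10]. Our estimator is a tensor network in the tradition of [7], [8], and it uses distinct indices as in [9].

The closest lower bound is due to Wein [9]. It shows that low-degree polynomials cannot recover the largest component above rank $n^{3/2}$. That paper asks for evidence by reduction and explains an obstacle: these tensors are easily distinguished from Gaussian noise even where recovery appears hard.

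**Reductions.** Barak and Moitra [16] relate the sample complexity of tensor completion to refuting random 3-XOR. Reductions involving tensor PCA [11] appear in [14], [15]. Nagda and Raghavendra [17] showed, under the planted clique hypothesis, that efficient tests cannot outperform low-degree polynomials. Our Lemma 1 adapts their smoothing and amplification idea to Gaussian tensors. Moment matching is also a standard source of hard instances, for example in [18]. The new steps here are the repeated exchange of components for noise and its use against arbitrary predictors.

## 3 Proposed Framework

### 3.1 Problem & Model Overview

All six sizes lie between $n^\kappa$ and $n$, where $\kappa>0$ is fixed and $n\to\infty$. The target $X$ and the recorded data $Y$ are

$$X=\sum_{r=1}^R\lambda_r x_r,\qquad Y=X+\sigma G,$$

where the $x_r=a_r\circ b_r\circ c_r$ are independent copies of $x$.

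The rank is $R=mL\le n^{O(1)}$. The components form $L\ge1$ *levels* of $m$ components each, and those in level $h=0,\dots,L-1$ have $\lambda_r^2=2^{-h}$. The noise variance is

$$\sigma^2=\nu m2^{-L},$$

for an arbitrary constant $\nu>0$. Each entry of $X$ has variance $\rho=\sum_r\lambda_r^2\in[m,2m)$, so $m$ is the effective rank.

When $L=1$, the weights are equal and the signal-to-noise ratio is an arbitrary constant. When $L=\lceil\log^2n\rceil$, the relative noise is smaller than every inverse polynomial, while $R$ and $m$ differ only by logarithms.

**Problem 1.**

- **Given** $Y^t,Y^c$, the aggregation matrices, and the model parameters.
- **Recover** an estimate $\widehat X$ with small normalized disaggregation error,
$$\mathrm{NDE}=\frac{\mathbb E\|\widehat X-X\|^2}{\mathbb E\|X\|^2}.$$

An algorithm is *efficient* if it runs in polynomial time. It may use real arithmetic, Gaussian sampling, and polynomially many precomputed constants for each $n$. An *efficient statistic* is the expected output, over its internal randomness, of an efficient algorithm with values in $[-1,1]$. Our bounds on such statistics hold for all large $n$, uniformly under any fixed polynomial time bound.

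To state the hardness assumption, split the indices of each mode into at most two pieces. A *block pattern* $\Omega$ is a nonempty union of products of pieces. Examples are $\Omega_0$ and the full index set, for which we use one piece per mode. A *spherical spike* $\xi\in\mathbb R^\Omega$ is the restriction of a rank-one tensor whose factor pieces are independent, with a piece of length $d$ uniform on the sphere of radius $\sqrt d$.

**Hypothesis TPCA($\Omega$).** For every $\epsilon>0$, no efficient test distinguishes $G$ from $\tau\xi+G$ in $\mathbb R^\Omega$, where $\tau^2=n^{-\epsilon}/\sqrt{|\Omega|}$, with both error probabilities tending to zero along an infinite sequence of $n$.

For the full $n\times n\times n$ pattern, this is the usual tensor PCA conjecture, stated for nonuniform algorithms: a spike of norm $n^{3/4-\epsilon}$ cannot be detected efficiently. Evidence includes [12]–[14]. For other patterns it is the analogous assumption. Bound (4) supports it, since for a Gaussian spike the likelihood ratio truncated at degree $n^{\epsilon/4}$ has norm $1+o(1)$.

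**Theorem 1 (Threshold).** *Fix $\epsilon\in(0,1]$.*

*(a) If $m\le n^{-\epsilon}R^\star$, then LADDER runs in polynomial time and has $\mathrm{NDE}\to0$.*

*(b) If $m\ge n^\epsilon\min\{I_uJ_v,IK_w,JK_w\}$, then every estimator has $\mathrm{NDE}\ge1/8-o(1)$.*

*(c) If $m\ge n^\epsilon\sqrt{IJK_w}$ and TPCA($\Omega_0$) holds, then every efficient estimator has*

$$\mathrm{NDE}\ge1-\frac{|\Omega_0|}{IJK}-o(1)\ge\frac14-o(1).$$

*When $K/K_w=n^{o(1)}$, the hypothesis for the full pattern suffices in (c).*

Parts (a) and (b) are unconditional.

### 3.2 LADDER: Algorithm

Fix an entry $(i,j,k)$ and an integer $\ell\ge1$. Choose the following index sets:

- disjoint $\mathcal I_1,\dots,\mathcal I_\ell\subset[I]\setminus\{i\}$, with $|\mathcal I_t|\asymp I$ for $t<\ell$, and $\mathcal I_\ell\subset[I_u]$ of size $\asymp I_u$;
- sets $\mathcal J_1,\dots,\mathcal J_\ell$ chosen in the same way in mode 2;
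- disjoint $\mathcal K_1,\dots,\mathcal K_\ell\subset[K_w]\setminus\{k\}$, each of size $\asymp K_w$.

With $i_0=i$ and $j_0=j$, define

$$Z_\ell(i,j,k)=\operatorname{avg}\Big[\,Y(i_\ell,j_\ell,k)\prod_{t=1}^\ell Y(i_{t-1},j_t,k_t)\,Y(i_t,j_{t-1},k_t)\Big].\tag{5}$$

The average is over $i_t\in\mathcal I_t$, $j_t\in\mathcal J_t$, and $k_t\in\mathcal K_t$. The first factor comes from $Y^c$ and all others from $Y^t$. Appendix A shows that $Z_\ell$ estimates $\sum_r\lambda_r^{2\ell+1}x_r$. Combining several lengths restores the weights.

> **Algorithm 1: LADDER**
>
> **input:** the views, $\ell=\lceil7/(\kappa\epsilon)\rceil$, and an integer $M$ growing sufficiently slowly with $n$
>
> Compute $Z_\ell,Z_{2\ell},\dots,Z_{M\ell}$ by (5).
>
> **output:** $\widehat X=\sum_{q=1}^M(-1)^{q+1}\binom Mq Z_{q\ell}$

**Complexity.** Summing out the indices in the order $t=\ell,\dots,1$ takes $O(n)$ matrix products per step. One entry of $Z_\ell$ therefore costs $O(\ell n^4)$ operations.

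For cubic data with bounded groups and equal weights, the degree-three formula $Z_1$ already suffices. Bound (8) in Appendix A gives it $\mathrm{NDE}\lesssim R^2/n^3+1/n$.

### 3.3 Hardness Analysis

Any collection of views, with any fixed pattern of missing entries, reveals $PY$ for some orthogonal projector $P$. In this subsection, $\Omega$ is a block pattern, $N=|\Omega|$, and we assume

$$\text{TPCA}(\Omega)\quad\text{and}\quad m\ge n^\epsilon\sqrt N.\tag{6}$$

**Theorem 2 (Arbitrary views).** *Assume (6), and let $P$ project onto any subspace of $\mathbb R^\Omega$. Every efficient estimator based on $PY$ has*

$$\mathrm{NDE}\ge1-\frac{\operatorname{rank}P}{IJK}-o(1).$$

Theorem 1(c) follows because $|\Omega_0|\le2IJK_w$. When $L\to\infty$, the minimum-norm least-squares estimate $PY$ attains this bound. Above the barrier, the least-squares baseline of [1] is therefore asymptotically optimal among efficient methods.

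The main step is the following.

**Proposition 1 (Components act as noise).** *Assume (6), and fix $C>0$. For each $r_0$ there are weights $\lambda'_r$, with $\lambda'_{r_0}=\lambda_{r_0}$, and a variance $s^2\gtrsim m$ with the following property. For $Y'=\sum_r\lambda'_rx_r+sG$, every efficient statistic $F$, and every value of $x_{r_0}$,*

$$\big|\mathbb E[F(Y_\Omega)\mid x_{r_0}]-\mathbb E[F(Y'_\Omega)\mid x_{r_0}]\big|\le n^{-C}.$$

Thus data with almost no noise are indistinguishable from data in which noise carries a constant fraction of the energy.

**Proof sketch:** Under the hypothesis, an efficient statistic responds to a hidden component only through that component's low-order moments. Take $D$ hidden components with distinct weights. We can lower the sum of their squared weights while preserving the next $D-1$ power sums. Adding the lost variance as Gaussian noise then preserves all low-order moments. Repeating this over one level produces enough noise to hide the next. Appendix C gives the proof. Appendix D then bounds the correlation of an estimator with each component separately, which yields Theorem 2.

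The same argument applies to decomposition.

**Corollary 1.** *Let $I=J=K=n$ and $m\ge n^{3/2+\epsilon}$, and assume the tensor PCA conjecture. If an efficient algorithm reads all of $Y$ and outputs a unit vector $u$, then $\max_r|\langle u,a_r\rangle|/\sqrt n\to0$ in probability.*

For example, take $L=\lceil n^\epsilon\rceil$. No factor can be found at rank about $n^{3/2+2\epsilon}$, although the relative noise power is only $O(2^{-n^\epsilon})$.

### 3.4 Identifiability Analysis

Bound (1) concerns exact data. To show that the barrier is computational, we need recoverability in the same noisy model.

**Theorem 3 (Gap).** *Let $I=J=K=n$ and $I_u,J_v,K_w\asymp n$. If $R\le n^{2-\epsilon}$, then the posterior mean of $X$ given the two views has $\mathrm{NDE}\to0$.*

**Proof sketch:** Contracting the temporal view with a true factor gives a nearly rank-one matrix. Any typical tensor consistent with the views must therefore contain nearly the same component. Appendix E gives the proof.

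## 4 Conclusions

For Gaussian factors, we located the limit of efficient disaggregation at (2), up to subpolynomial factors.

- **Below the limit,** an explicit polynomial in the views recovers the data.
- **Above the square-root term,** efficient methods recover a vanishing fraction of the unobserved energy, assuming the hardness of tensor PCA.
- **Between ranks $n^{3/2}$ and $n^2$,** under the same assumption, views of cubic data with bounded groups determine the data while concealing them computationally.

The reduction covers equal weights at constant signal-to-noise ratio, and decaying weights at exponentially small noise. It does not cover equal weights with no noise.

## Appendix A: Proof of Theorem 1(a)

Fix $\ell\ge7/(\kappa\epsilon)$. We first prove that, for each entry,

$$\mathbb E\Big(Z_\ell(i,j,k)-\sum_r\lambda_r^{2\ell+1}x_r(i,j,k)\Big)^2=o(m).\tag{7}$$

**Removing the noise.** Replace $\sigma G$ by $Q$ further independent components of weight $\sigma/\sqrt Q$. For fixed $n$, all their joint moments converge to those of $\sigma G$ as $Q\to\infty$. Their contribution to the sum in (7) tends to zero. It therefore suffices to treat noiseless tensors with arbitrary weights satisfying $\lambda_r\le1$ and $\sum_r\lambda_r^2\lesssim m$.

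**Expansion.** Represent the factors in (5) by vertices

$$u_t=(i_{t-1},j_t,k_t),\qquad v_t=(i_t,j_{t-1},k_t),\qquad z=(i_\ell,j_\ell,k).$$

Each summed index is an edge between the two vertices that contain it. This graph is connected.

Let $n_e$ be the size of the index set of edge $e$. For a mode-1 edge, let $\Gamma_e(r,r')$ be the average of $a_r(\cdot)a_{r'}(\cdot)$ over that set, and define the other modes similarly. Because the index sets are disjoint, the matrices $\Gamma_e$ are independent of each other and of the factor entries at $i,j,k$. Expanding (5) gives $Z_\ell(i,j,k)=\sum_\phi T_\phi$, where $\phi$ assigns a component to each vertex and

$$T_\phi=a_{\phi(u_1)}(i)\,b_{\phi(v_1)}(j)\,c_{\phi(z)}(k)\prod_y\lambda_{\phi(y)}\prod_{e=yy'}\Gamma_e\big(\phi(y),\phi(y')\big).$$

The variable $\Gamma_e(r,r)$ has mean 1 and variance $2/n_e$. The constant assignments therefore give the sum in (7), with mean squared error $\lesssim m/\min_e n_e=o(m)$.

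Now fix a partition of the vertices into $p\ge2$ parts, and consider the assignments whose level sets are exactly these parts. For $r\ne r'$, the expectation $\mathbb E\,\Gamma_e(r,r')\Gamma_e(q,q')$ equals $1/n_e$ if $\{q,q'\}=\{r,r'\}$ and is zero otherwise. Every part meets a cut edge. Hence $T_\phi$ and $T_{\phi'}$ are orthogonal unless $\phi$ and $\phi'$ have the same image, and

$$\mathbb E\Big(\sum_\phi T_\phi\Big)^2\le p!\sum_\phi\mathbb ET_\phi^2\lesssim m^p\prod_{e\text{ cut}}n_e^{-1}.\tag{8}$$

There are boundedly many partitions, so (7) follows from

$$\prod_{e\text{ cut}}n_e\gtrsim n^\epsilon m^{p-1}.\tag{9}$$

**The cut bound.** If $z$ is a part by itself, its two edges contribute $\asymp I_uJ_v\ge n^\epsilon m$. It therefore suffices to prove (9) for the graph with $z$ deleted. Its edges in the three modes have sizes $\asymp I,J,K_w$.

Each product of two of these three numbers is at least $R^\star$, and the product of all three is at least $(R^\star)^2$. The latter remains true after capping each number at $R^\star$. We can thus choose $\gamma_1,\gamma_2,\gamma_3\in[0,1]$, with sum 2, such that

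$$I\ge(R^\star)^{\gamma_1},\qquad J\ge(R^\star)^{\gamma_2},\qquad K_w\ge(R^\star)^{\gamma_3}.$$

Suppose $e_1,e_2,e_3$ edges are cut in the three modes. Then

$$\sum_{q=1}^3\gamma_qe_q=(1-\gamma_1)(e_2+e_3)+(1-\gamma_2)(e_1+e_3)+(1-\gamma_3)(e_1+e_2),$$

which is a convex combination.

The edges of modes 1 and 3 form the spanning path $u_1v_1u_2v_2\cdots$. Those of modes 2 and 3 form $v_1u_1v_2u_2\cdots$. Thus $e_1+e_3\ge p-1$ and $e_2+e_3\ge p-1$. The edges of modes 1 and 2 form two paths, $u_1v_2u_3\cdots$ and $v_1u_2v_3\cdots$, and every mode-3 edge joins these paths.

If some part meets both paths, then $e_1+e_2\ge p-1$. The product in (9) is then $\gtrsim(R^\star)^{p-1}$, which suffices.

Otherwise $e_1+e_2\ge p-2$ and $e_3=\ell$, so the product is $\gtrsim\max\{(R^\star)^{p-2},K_w^\ell\}$. Recall that $m\le n^{3/2}$.

- If $p-2\ge3/\epsilon$, then $(R^\star)^{p-2}\ge n^3m^{p-2}\ge nm^{p-1}$.
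- If not, then $p-1\le4/\epsilon$, and $K_w^\ell\ge n^{7/\epsilon}\ge nm^{p-1}$.

This proves (9), and hence (7).

**Restoring the weights.** For fixed $M$, (7) shows that Algorithm 1 estimates the tensor with weights $\lambda_r[1-(1-\lambda_r^{2\ell})^M]$. Therefore

$$\mathrm{NDE}\le\sum_{h\ge0}2^{-h}(1-2^{-h\ell})^{2M}+o(1).$$

The series tends to zero as $M\to\infty$. Letting $M$ grow sufficiently slowly completes the proof. ∎

## Appendix B: Proof of Theorem 1(b)

Consider a slab with $N_1$ entries, of which $N_0$ are observed. Reveal the noise and all factor entries except the row $g\in\mathbb R^R$ that belongs to this slab. The slab of $X$ equals $Ag$ for a known matrix $A$. Its columns are the weighted outer products of the other two factors, so

$$\mathbb E\operatorname{tr}A^TA=\rho N_1,\qquad \mathbb E\|A^TA\|^2\le9\rho N_1^2+\rho^2N_1.$$

The observations reveal only $\Pi g$, where $\Pi$ is a known orthogonal projector of rank at most $N_0$. Since $g$ is standard Gaussian, the expected squared error on this slab is at least

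$$\mathbb E\operatorname{tr}\big(A^TA(1-\Pi)\big)\ge\rho N_1\Big(1-\sqrt{9N_0/\rho+N_0/N_1}\Big),$$

by Cauchy–Schwarz.

At least half of the frontal slabs have $N_0=I_uJ_v$, and at least half of the horizontal slabs have $N_0=JK_w$. In Scenario B, at least half of the lateral slabs have $N_0=IK_w$. In all three cases $N_0\le N_1/2$. In Scenario A, every lateral slab has $N_0\le2IK_w$ and $N_0\le3N_1/4$.

By assumption, one of these families has $N_0=o(\rho)$. Summing over that family gives

$$\mathrm{NDE}\ge\min\Big\{\tfrac12\big(1-\sqrt{1/2}\big),\ 1-\sqrt{3/4}\Big\}-o(1)\ge\tfrac18-o(1).\qquad∎$$

## Appendix C: Proof of Proposition 1

In this appendix all tensors are restricted to $\Omega$, and TPCA($\Omega$) is assumed. Write $F_{\le D}$ for the Hermite truncation of $F$ at degree $D$, and set

$$\Delta_F(v)=\mathbb E_G\,(F-F_{\le D})(v+G).$$

**Lemma 1 (One hidden component).** *Fix $\epsilon,C>0$ and an integer $D\ge3(C+3)/\epsilon$. Uniformly over efficient statistics $F$ and $\tau\ge0$ with $\tau^2\sqrt N\le n^{-\epsilon}$,*

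$$\mathbb E_x\Delta_F(\tau x)^2\le n^{-C}.$$

*Proof.* Suppose this fails for infinitely many $n$, and choose a violating pair $(F,\tau)$ for each. We construct a test that contradicts the hypothesis.

*Fixing the norms.* The quantity $|\Delta_F(v)|$ is bounded by a fixed polynomial in $\|v\|$. With probability $1-n^{-\omega(1)}$, every factor piece of length $d$ has norm at most $\sqrt d\log n$. We can therefore fix norms within these bounds such that the conditional expectation of $\Delta_F(\tau x)^2$ is at least $n^{-C}/2$.

Put $\tau_0^2=n^{-\epsilon/2}/\sqrt N$. Given these norms, $\tau x$ has the law of $\Theta\tau_0\xi$. Here $\xi$ is a spherical spike, and $\Theta$ is a fixed nonnegative diagonal matrix with entries at most

$$n^{-\epsilon/4}\log^3n\le\theta:=n^{-\epsilon/5}.$$

Our choice of $D$ gives $\theta^{2D}\le n^{-C-3}$.

*The test statistic.* Let $g$ be a uniformly random element of the product of the orthogonal groups of the pieces. It acts orthogonally on $\mathbb R^\Omega$, and $g\xi$ is a fresh spherical spike for every fixed $\xi$. With $\mathsf T$ as in (3), define

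$$f=\mathsf T(F-F_{\le D}),\qquad S(y)=\mathbb E_g f(gy)^2.$$

*Without a spike.* We have $\mathbb ES(G)\le\theta^{2D}$. Thus $S(G)\le n^{-C-2}$ with probability $1-o(1)$.

*With a spike.* Fix $\xi$, and regard $\Phi(G)=\big(f(g(\tau_0\xi+G))\big)_g$ as an element of $L^2(dg)$. Then $\|\Phi(G)\|^2=S(\tau_0\xi+G)$, and

$$\|\mathbb E_G\Phi\|^2=\mathbb E_g\Delta_F(\Theta\tau_0g\xi)^2\ge n^{-C}/2.$$

For every $v$, we have $\mathsf TF(v+G)=\mathsf T[F(\Theta v+\cdot)](G)$. Since $|F|\le1$, the Hermite terms of this function above degree $D$ have total squared norm at most $\theta^{2D}$. The function $\mathsf TF_{\le D}$ is a polynomial of degree at most $D$, and rotations preserve Hermite degree. Consequently

$$\mathbb E\|\Phi-\Phi_{\le D}\|^2\le n^{-C-3}.$$

Now $\|\Phi_{\le D}(G)\|^2$ is a nonnegative polynomial of degree at most $2D$, with mean at least $n^{-C}/2$. By anticoncentration, it exceeds $n^{-C-1}$ with probability $1-o(1)$. Markov's inequality for the remainder gives $S(\tau_0\xi+G)\ge n^{-C-1}/2$ with probability $1-o(1)$.

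*Efficiency.* Precompute $\Theta$ and the polynomially many coefficients of $F_{\le D}$. Under both distributions, the input has norm at most $n^2$ with probability $1-o(1)$. On such inputs, $|f(gy)|\le n^{O(1)}$. Sampling $g$, the noise in (3), and the internal randomness of $F$ therefore estimates $S$ within $n^{-C-2}$ in polynomial time, with probability $1-o(1)$. This separates the two distributions, contradicting TPCA($\Omega$). ∎

For the next lemma, let $w_j=2^{-j}$ for $0\le j<D$. The Jacobian of the first $D$ power sums at $w$ is a scaled Vandermonde matrix and is invertible. The inverse function theorem gives $w'_j\in(0,2)$ and $\delta\in(0,1)$, depending only on $D$, such that

$$\sum_jw'_j+\delta=\sum_jw_j,\qquad \sum_j(w'_j)^q=\sum_jw_j^q\quad(2\le q\le D).\tag{10}$$

**Lemma 2 (Exchange).** *Fix $\epsilon,C>0$, and let $D$ be a sufficiently large constant. If $t\sqrt N\le n^{-\epsilon}s^2$, then the expectations of any efficient statistic on*

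$$\sum_j\sqrt{tw_j}\,x_j+sG\qquad\text{and}\qquad\sum_j\sqrt{tw'_j}\,x_j+\sqrt{s^2+\delta t}\,G$$

*differ by at most $n^{-C}$.*

*Proof.* Consider

$$\sum_j\sqrt{w_j}\,x_j\qquad\text{and}\qquad\sum_j\sqrt{w'_j}\,x_j+\sqrt\delta\,G'.\tag{11}$$

Cumulants add over independent summands. Odd cumulants of $x$ vanish, and its covariance is the identity. Thus (10) shows that the two vectors in (11) have equal cumulants, and hence equal moments, through order $D$.

Rescale so that $s^2=D+1$. Each law in the lemma is then a convolution of $D+1$ laws of the form $\operatorname{Law}(\tau z+G)$. Here $z$ is a copy of $x$ or of $G'$, and $\tau^2\le2t\lesssim n^{-\epsilon}/\sqrt N$. For the first law, the Gaussian factor has $\tau=0$.

Let $\mu_d^z$ be the signed measure whose density, relative to standard Gaussian measure, is

$$\sum_{|\alpha|=d}\frac{\mathbb Ez^\alpha}{\sqrt{\alpha!}}\,H_\alpha.$$

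Its total variation norm is at most the $L^2$ norm of this density, so

$$\|\mu_d^z\|_{\rm TV}\le\big(\mathbb E\langle z,z'\rangle^d/d!\big)^{1/2}\lesssim N^{d/4}.\tag{12}$$

For $z=x$ this follows from (4). For Gaussian $z$ it holds with constant 1 for every $d$, because $\mathbb E\langle G,G'\rangle^{2q}\le((2q-1)!!)^2N^q$.

Replacing $\operatorname{Law}(\tau z+G)$ by $\sum_{d\le D}\tau^d\mu_d^z$ changes the integral of any efficient statistic by at most $n^{-C-1}$. For $z=x$, this is Lemma 1 with parameters $\epsilon/2$ and $2C+2$. For Gaussian $z$, the full Hermite series of the density converges in $L^2$, and (12) bounds its tail by $O(n^{-\epsilon D/2})$.

We may make this replacement in all $D+1$ convolution factors, one at a time. Indeed, every translate of an efficient statistic is efficient with the same polynomial bound. The other factors have total variation norm at most $1+o(1)$, by (12).

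Expand the two resulting convolutions and group the terms by total degree $d$. For $d\le D$, the group has Fourier transform

$$\frac{(\mathrm i\sqrt t)^d}{d!}\,\mathbb E\langle\omega,\zeta\rangle^d\,e^{-(D+1)\|\omega\|^2/2},$$

where $\zeta$ is the corresponding vector in (11). These groups therefore coincide for the two laws. There are boundedly many terms with $d>D$, and (12) bounds the total variation of each by $O(n^{-\epsilon D/2})$. For large $D$, the total error is at most $n^{-C}$. ∎

*Proof of Proposition 1.* Choose $C'$ with $Rn^{-C'}\le n^{-C}$. Take $D$ from Lemma 2 with parameters $\epsilon/2$ and $C'$. If $L<D$, then $\sigma^2\ge\nu2^{-D}m$ and we take $Y'=Y$.

Otherwise, put $m'=\lfloor(m-1)/D\rfloor$ and run stages $h=L-D,L-D-1,\dots,0$. Stage $h$ performs $m'$ exchanges with $t=2^{-h}$. Each exchange uses one previously unused component from each of the levels $h,\dots,h+D-1$. A level supplies at most $Dm'\le m-1$ components, so component $r_0$ can be left untouched.

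At the start of stage $h$, the noise variance is $\gtrsim m2^{-h}$, with a constant independent of $h$. For the first stage, this holds because $\sigma^2=\nu2^{-D}m2^{-h}$. For later stages, the preceding stage alone added $\delta m'2^{-h-1}$. Since $m\ge n^\epsilon\sqrt N$, Lemma 2 applies to every exchange, after conditioning on the components not involved in it.

There are at most $R$ exchanges, so the total error is at most $n^{-C}$. The last stage leaves noise of variance at least $\delta m'\gtrsim m$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Lemma 3.** *Assume (6), and let $P$ be as in Theorem 2. Let $F$ be an efficient map from $PY$ to the unit ball of a space of polynomial dimension. Let $\psi=\psi(a,b,c)$ take values in that space, with $\mathbb E\|\psi\|^2\le n^{O(1)}$. For every $C$ there is a constant $D$ such that, uniformly in $r$,*

$$\big|\mathbb E\langle F(PY),\psi(a_r,b_r,c_r)\rangle\big|\lesssim\Big(\sum_{d=0}^D\Big(\frac{\lambda_r^2}{m}\Big)^dB_d\Big)^{1/2}+n^{-C},$$

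*where*

$$B_d=\big\|\mathbb E[\psi\otimes(Px)^{\otimes d}]\big\|^2=\mathbb E\big[\langle\psi,\psi'\rangle\langle Px,Px'\rangle^d\big].$$

*Proof.* Apply Proposition 1 with $r_0=r$ to each coordinate of $F$. With a sufficiently large accuracy exponent, replacing $Y$ by $Y'$ costs at most $n^{-C}$.

Condition on the other components, with sum $X_0$, and put $\widetilde F(y)=F(P(X_0+sy))$ and $\tau=\lambda_r/s$. Then $\tau^2\sqrt N\le n^{-\epsilon/2}$. Lemma 1, applied to each coordinate, and Cauchy–Schwarz allow us to replace $\widetilde F$ by $\widetilde F_{\le D}$ at a further cost of $n^{-C}$.

By the Hermite identities,

$$\mathbb E_G\widetilde F_{\le D}(v+G)=\sum_{d\le D}\frac{A_d\,v^{\otimes d}}{\sqrt{d!}}$$

for linear maps $A_d$ with $\sum_d\|A_d\|^2\le1$. These are the Taylor terms of $v\mapsto\mathbb E\widetilde F(v+G)$, so each depends only on $Pv$. The remaining correlation is

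$$\sum_{d\le D}\frac{\tau^d}{\sqrt{d!}}\big\langle A_d,\ \mathbb E[\psi\otimes(Px)^{\otimes d}]\big\rangle.$$

Cauchy–Schwarz and $\tau^2\lesssim\lambda_r^2/m$ give the claim. ∎

*Proof of Theorem 2.* Take $\psi=P^\perp x$, with the complement taken in the full tensor space. Sign symmetry gives $B_0=B_2=0$, and identity covariance gives $B_1=0$. For $3\le d\le D$, Cauchy–Schwarz and (4) give $B_d\lesssim\sqrt{IJK}\,N^{d/2}$.

Multiply the bound of Lemma 3 by $\lambda_r$ and sum over $r$, taking $C$ large. Since $\sum_r\lambda_r^4\le2m$ and $N\le IJK$, every efficient $F$ with $\|F\|\le1$ satisfies

$$|\mathbb E\langle F,P^\perp X\rangle|\lesssim m(IJK)^{1/4}\Big(\frac{\sqrt N}{m}\Big)^{3/2}+Rn^{-C}\lesssim n^{-\epsilon}\sqrt{\rho IJK}.\tag{13}$$

Let $E=P^\perp X/\sqrt{\rho IJK}$, and define $\widehat E$ from $\widehat X$ in the same way. Then $\mathbb E\|E\|^2=1-\operatorname{rank}P/(IJK)$. Hypercontractivity gives $\mathbb E\|E\|^4\lesssim1$.

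Let $\pi$ be the projection onto the ball of a fixed radius $A$. It is nonexpansive, and $\|E-\pi E\|\le\|E\|^2/A$. Hence

$$\sqrt{\mathrm{NDE}}\ge\|\widehat E-E\|_{L^2}\ge\|\pi\widehat E-E\|_{L^2}-O(1/A).$$

Applying (13) to $F=\pi\widehat E/A$ gives $\|\pi\widehat E-E\|_{L^2}^2\ge\mathbb E\|E\|^2-o(1)$. Let $n\to\infty$ and then $A\to\infty$. ∎

*Proof of Corollary 1.* In Lemma 3, let $P$ be the identity, $F=u^{\otimes2q}$, and $\psi=(a/\sqrt n)^{\otimes2q}$, with $q$ fixed. Since $\mathbb E\langle\psi,\psi'\rangle^2\lesssim n^{-2q}$, we have $B_d\lesssim n^{-q}N^{d/2}$. Taking $C=q$ gives

$$\mathbb E\sum_r\langle u,a_r/\sqrt n\rangle^{2q}\lesssim Rn^{-q/2}.$$

This tends to zero when $q$ is large enough. ∎

## Appendix E: Proof of Theorem 3

Divide every factor by $\sqrt n$, keeping the same notation, and regard $T=n^{-3/2}X$ as a trilinear form. Let $a_r^0,b_r^0,c_r^0$ retain the first $I_u,J_v,K_w$ coordinates of the factors and be zero elsewhere. The following statements hold with probability $1-o(1)$, in all three modes and uniformly over vectors $u,v,w$ of norm at most 2.

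1. Any set of at most $n^{0.8}$ vectors $a_r$ has Gram matrix within $o(1)$ of the identity in operator norm.
2. $\langle c_r^0,c_q\rangle=(K_w/n)\mathbf 1_{r=q}+O(n^{-1/3})$ and $\langle c_r,c_q\rangle=\mathbf 1_{r=q}+O(n^{-1/3})$.
3. $n^{-3/2}\sigma G(u,v,w)=o(1)$.
4. In operator norm,

$$T(\cdot,\cdot,w)=\sum_{r:\,|\langle c_r,w\rangle|\ge1/\log n}\lambda_r\langle c_r,w\rangle\,a_rb_r^T+o(1).\tag{14}$$

**Proof of these statements.** An $n\times d$ standard Gaussian matrix has all singular values within $O(\sqrt d+t)$ of $\sqrt n$, except with probability $2e^{-t^2}$ [21]. Union bounds give statements 1 and 2.

Take a net of the triples $(u,v,w)$ with mesh $n^{-3}$ and size $e^{O(n\log n)}$. Gaussian tail bounds give statement 3, since $\sigma^2\lesssim n^{2-\epsilon}$.

For a net point, put $t_r=\lambda_r\langle a_r,u\rangle\langle b_r,v\rangle\langle c_r,w\rangle$ and $S=\{r:|t_r|>n^{-1.1}\}$. The $t_r$ are independent and symmetric, with variance $O(n^{-3})$. Bernstein's inequality gives, simultaneously over the net,

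$$\Big|\sum_{r\notin S}t_r\Big|\lesssim\sqrt{Rn^{-2}\log n}+n^{-0.1}\log n=o(1).$$

Also $\Pr(r\in S)\le e^{-\Omega(n^{4/15})}$, so $\Pr(|S|>n^{0.8})\le e^{-\Omega(n^{16/15})}$. This too survives the union bound. Moving to a nearest net point changes each $t_r$ by $O(n^{-3})$.

By statement 1 and Cauchy–Schwarz, the indices in $S$ with $|\langle c_r,w\rangle|<1/\log n$ contribute $O(1/\log n)$. Statement 1 also shows that the sum in (14) has $O(\log^2n)$ terms. Those outside $S$ contribute $O(n^{-1.1})$ each. This proves (14). In particular, $T$ is bounded by a constant on unit triples.

**Matching the components.** Draw a second set of factors and noise from the posterior given the views, and mark it with primes. This set also has the prior law, so statements 1–4 hold for both sets. By statement 3, $T$ and $T'$ agree up to $o(1)$ on bounded triples supported within either view.

Fix $h_0$, and let $r$ belong to one of the first $h_0$ levels. The temporal view and (14) give

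$$T'(\cdot,\cdot,c_r^0)=\lambda_r(K_w/n)\,a_rb_r^T+o(1).$$

Expand the left side using (14) for $T'$. By statement 1, the singular values of that sum are, up to $o(1)$, the absolute values of its coefficients. All coefficients but one, with index $q$ say, must therefore be $o(1)$. After changing signs within component $q$, we obtain $a'_q=a_r+o(1)$ and $b'_q=b_r+o(1)$.

Next use the other view. Statement 2, (14) in mode 1, and the boundedness of $T'$ give

$$T(a_r^0,b_r^0,\cdot)=\frac{I_uJ_v}{n^2}\lambda_rc_r+o(1),\qquad T'(a_r^0,b_r^0,\cdot)=\frac{I_uJ_v}{n^2}\lambda_qc'_q+o(1).$$

Hence $\lambda_qc'_q=\lambda_rc_r+o(1)$. The same computation with untruncated factors gives $T'(a_r,b_r,c_r)=\lambda_r+o(1)$.

Multiply by $\lambda_r$ and sum over the first $h_0$ levels. The exceptional event contributes $o(\rho)$ in expectation, by the fourth-moment bound from hypercontractivity. The remaining levels have expected squared norm at most $2^{1-h_0}\rho$. Cauchy–Schwarz therefore gives

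$$\mathbb E\langle T,T'\rangle\ge\big(1-O(2^{-h_0/2})-o(1)\big)\rho.$$

The posterior mean has $\mathrm{NDE}=1-\mathbb E\langle T,T'\rangle/\rho$. Let $n\to\infty$ and then $h_0\to\infty$. ∎

## References

[1] F. M. Almutairi, C. I. Kanatsoulis, and N. D. Sidiropoulos, "PREMA: Principled tensor data recovery from multiple aggregated views," arXiv:1910.12001.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," arXiv:1804.05307.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," arXiv:1811.11091.

[4] M. Ding et al., "Hyperspectral super-resolution via interpretable block-term tensor modeling," arXiv:2006.10248.

[5] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," FOCS, 2025.

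[6] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," FOCS, 2016.

[7] S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer, "Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors," STOC, 2016.

[8] J. Ding et al., "Fast algorithm for overcomplete order-3 tensor decomposition," COLT, 2022.

[9] A. S. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," STOC, 2023; arXiv:2211.05274.

[10] "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768.

[11] A. Montanari and E. Richard, "A statistical model for tensor PCA," NeurIPS, 2014.

[12] S. B. Hopkins et al., "The power of sum-of-squares for detecting hidden structures," FOCS, 2017.

[13] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

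[14] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," COLT, 2020.

[15] G. Bresler and A. Harbuzova, "Average-case reductions for $k$-XOR and tensor PCA," arXiv:2601.19016.

[16] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," COLT, 2016.

[17] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," FOCS, 2025.

[18] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," FOCS, 2017.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
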